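\documentclass[reqno,12pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[norelsize,ruled,vlined]{algorithm2e}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{Stable phase retrieval from a constant number of masked power spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A signal can be recovered from the power spectra of several masked copies of itself, and each mask costs one exposure.
Bandeira, Chen and Mixon showed that $\mathcal{O}(\log M)$ masks allow efficient recovery of every signal in $\C^M$.
Designs with a constant number of masks have since appeared, but they amplify noise exponentially in $M$.
We construct $36$ masks from which every signal is recovered by one eigenvector computation, with noise amplification $M^{\mathcal{O}(\log M)}$.
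The construction works over every finite abelian group, without oversampling.
We also show that amplification $M^{\Omega(1)}$ is unavoidable for any constant number of masks.
Finally, we use elliptic functions to prove that four generic masks determine every two-dimensional image, and four is optimal.
\end{abstract}

\maketitle

\section{Introduction}

A detector in a diffraction experiment records the power spectrum of an object and loses the phases.
Cand\`es, Eldar, Strohmer and Voroninski~\cite{CESV} proposed to make up for this loss by taking several exposures, each through a different mask.
One would like a small ensemble of masks that works for all signals at once, comes with an efficient algorithm, and tolerates noise.

Bandeira, Chen and Mixon~\cite{BCM} constructed at most $2\cdot10^5\log M$ random masks which, with high probability, determine every signal in $\C^M$ up to a global phase.
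Their algorithm propagates relative phases along an expander graph on the frequencies, and they proved that graphs of their type need $\Omega(\log M)$ masks in order to expand.
They studied stability only numerically.

Later work follows two lines.
The first uses independent random masks.
For a signal fixed in advance, PhaseLift succeeds with $\mathcal{O}(\log^4M)$ masks~\cite{CLS}.
This was reduced to $\mathcal{O}(\log^2M)$ in~\cite{GKK} and recently to $\mathcal{O}(\log M)$ by Huang and Li~\cite{HL}.
Stability estimates with logarithmically many masks are given in~\cite{CJWX}.
The second line regards the signal as a polynomial $p$ of degree less than $M$.
Philipp~\cite{Philipp} reconstructs $p$ from samples of $|p|$ and $|p'|$ on the unit circle (see also~\cite[Proposition~3.2]{JR}).
If the samples are taken at the $2M$th roots of unity, this amounts to four masks.
In the same way, a design of Bodmann and Hammen~\cite{BH}, which comes with explicit error bounds, amounts to six masks.
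These designs remove the logarithm, but we will see that they amplify noise by $e^{\Omega(M)}$, whatever algorithm is used.
They also rely on oversampling, and imitating this in $D$ dimensions multiplies the number of masks by $2^D$.

Let $G$ be a finite abelian group of order $M\geq3$, with character group $\widehat G$.
The setting of~\cite{BCM} is $G=\Z_M$, while images and volumes correspond to products of cyclic groups.
A mask $d\in\C^G$ measures a signal $x\in\C^G$ through the $M$ intensities
\begin{equation*}
\Big|\sum_{j\in G}d(j)x(j)\overline{\chi(j)}\Big|^2,\qquad\chi\in\widehat G.
\end{equation*}
We say that a reconstruction procedure has \textit{noise amplification} $\kappa$ if, for every $x$, every $\eta\geq0$ and every perturbation of the intensities by at most $\eta$ each, its output $\hat x$ satisfies
\begin{equation*}
\|\hat x\hat x^*-xx^*\|\leq\kappa\eta.
\end{equation*}
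Here and below, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix.
The case $\eta=0$ gives exact recovery of every signal up to a global phase.

Our main result (Theorem~\ref{thm.main}) is that, for every $G$, there are $36$ masks and a polynomial-time algorithm with $\kappa=\exp(\mathcal{O}(\log^2M))$.
Compared with~\cite{BCM}, this replaces $2\cdot10^5\log M$ by $36$ and adds a stability guarantee.
Compared with~\cite{BH,JR,Philipp}, it lowers the accuracy required of each intensity from $\Omega(M)$ bits to $\mathcal{O}(\log^2M)$ bits.
We know of no earlier subexponential bound, valid for all signals, with a constant number of masks in this model.

Section~2 describes the masks and the algorithm, and reduces their analysis to a question about two-dimensional subspaces of $\C^G$.
Section~3 answers that question, proves the main result, and gives lower bounds on $\kappa$.
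In Section~4, we ask only for injectivity, and show that four generic masks suffice for images as well as for one-dimensional signals (Theorem~\ref{thm.four}).
Section~5 describes what remains open.

\section{How to polarize without a graph}

As in~\cite{BCM}, we begin with a few masks and add pairwise combinations of them in order to learn relative phases.
The difference is that we compare two masks only at the same frequency, and so we need no graph on the frequencies.

\begin{definition}
\label{def.masks}
Given vectors $\{g_j\}_{j\in G}$ in $\C^6$, let $d_a(j)$ be the $a$th entry of $g_j$.
The associated $36$ masks are
\begin{equation*}
\{d_a\}_{1\leq a\leq 6}\cup\{d_a+d_b,\ d_a+id_b\}_{1\leq a<b\leq6}.
\end{equation*}
\end{definition}

Let $P_\chi$ be the $6\times M$ matrix whose $j$th column is $\overline{\chi(j)}g_j$.
Orthogonality of characters gives
\begin{equation}
\label{eq.parseval}
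\frac1M\sum_{\chi}P_\chi^*P_\chi=\Delta:=\operatorname{diag}\{\|g_j\|^2\}_{j\in G}.
\end{equation}
With $z=P_\chi x$, the intensities at frequency $\chi$ are $|z_a|^2$, $|z_a+z_b|^2$ and $|z_a+iz_b|^2$.
They determine the matrix $H_\chi:=zz^*$ through the identity
\begin{equation}
\label{eq.polarization}
2z_a\overline{z_b}=\big(|z_a+z_b|^2-|z_a|^2-|z_b|^2\big)+i\big(|z_a+iz_b|^2-|z_a|^2-|z_b|^2\big).
\end{equation}
If each intensity is perturbed by at most $\eta$, the same formulas produce a self-adjoint matrix $\tilde H_\chi$.
Its diagonal entries are accurate to $\eta$ and its other entries to $3\eta/\sqrt2$, and so
\begin{equation}
\label{eq.gram}
\|\tilde H_\chi-H_\chi\|\leq13\eta,\qquad|\Tr\tilde H_\chi-\Tr H_\chi|\leq6\eta.
\end{equation}

We now know each $P_\chi x$ up to its own phase.
The requirement that $P_\chi y$ be parallel to $P_\chi x$ is linear in $y$, and Algorithm~\ref{alg} solves these linear equations by least squares.
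Linearizations of this kind appear in vectorial phase retrieval~\cite{RDN}, in self-calibration~\cite{LS}, and in the kernel method of~\cite{BH}.
Our contribution is to show that six random masks make the linear system quantitatively nondegenerate for all signals simultaneously.

\begin{algorithm}[h]
\caption{Reconstruction by one eigenvector}
\label{alg}
\SetAlgoLined
\KwIn{Noisy intensities for the masks of Definition~\ref{def.masks}}
\KwOut{Estimate $\hat x$ of the signal}
Compute each $\tilde H_\chi$ using \eqref{eq.polarization}\\
$\tilde L\leftarrow\frac1M\sum_\chi P_\chi^*\big((\Tr\tilde H_\chi)I-\tilde H_\chi\big)P_\chi$\\
Let $u$ be a unit eigenvector for the least eigenvalue of $\tilde L$\\
$s\leftarrow\max\{0,\frac1M\sum_\chi\Tr\tilde H_\chi\}$\\
$\hat x\leftarrow(s/u^*\Delta u)^{1/2}\,u$
\end{algorithm}

The $(j,k)$th entry of $\tilde L$ has the form $g_j^*N_{j-k}g_k$, where each $N_{j-k}$ is an average of $M$ matrices of size $6\times6$.
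Apart from the eigenvector, the algorithm therefore takes $\mathcal{O}(M^2)$ operations.
Its accuracy is governed by the following property, in which $\sigma_k$ denotes the $k$th largest singular value.

\begin{definition}
\label{def.separating}
The vectors $\{g_j\}_{j\in G}$ are $\delta$-separating if, for every $M\times2$ matrix $X$ with orthonormal columns, there is $\chi\in\widehat G$ such that $\sigma_2(P_\chi X)\geq\delta$.
\end{definition}

For the rest of this section and the next, we put $B:=10M$, so that $B\geq30$.

\begin{lemma}
\label{lem.reduction}
Suppose $\{g_j\}_{j\in G}$ are $\delta$-separating with $0<\delta\leq1$, and $\|g_j\|\leq B$ for all $j$.
Then Algorithm~\ref{alg} has noise amplification $120B^4M^2\delta^{-6}$.
\end{lemma}

\begin{proof}
Let $L$ be the matrix obtained by using $H_\chi$ in place of $\tilde H_\chi$.
Then
\begin{equation*}
y^*Ly=\frac1M\sum_\chi\Big(\|P_\chi x\|^2\|P_\chi y\|^2-|\langle P_\chi x,P_\chi y\rangle|^2\Big),
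\end{equation*}
and so $L\succeq0$ and $Lx=0$.
By \eqref{eq.parseval} and \eqref{eq.gram}, $\|\tilde L-L\|\leq19B^2\eta$.
Thus the least eigenvalue of $\tilde L$ has modulus at most $19B^2\eta$, and $\|Lu\|\leq38B^2\eta$.

Suppose $x\neq0$, let $y$ be a unit vector orthogonal to $x$, and let $X$ have columns $x/\|x\|$ and $y$.
Each summand above equals $\|x\|^2\sigma_1(P_\chi X)^2\sigma_2(P_\chi X)^2$, so $y^*Ly\geq\|x\|^2\delta^4/M$.
If $u_\perp$ is the component of $u$ orthogonal to $x$, it follows that $\|Lu\|\geq\|x\|^2\|u_\perp\|\delta^4/M$.
The matrix $E:=\|x\|^2uu^*-xx^*$ has rank at most $2$ and norm $\|x\|^2\|u_\perp\|$, and therefore
\begin{equation*}
\|E\|\leq38B^2M\delta^{-4}\eta.
\end{equation*}
This also holds when $x=0$.

It remains to estimate the norm of $x$.
Completing $u$ to an orthonormal pair and using \eqref{eq.parseval}, we get $u^*\Delta u\geq\delta^2/M$.
Also, $|s-x^*\Delta x|\leq6\eta$ by \eqref{eq.parseval} and \eqref{eq.gram}.
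Hence
\begin{equation*}
\Big|\frac{s}{u^*\Delta u}-\|x\|^2\Big|
\leq\frac{6\eta+|\Tr(\Delta E)|}{u^*\Delta u}
\leq M\delta^{-2}\big(6\eta+2B^2\|E\|\big)
\leq82B^4M^2\delta^{-6}\eta.
\end{equation*}
Adding $\|E\|$ gives the result.
\end{proof}

We are left with finding vectors such that every plane in $\C^G$ stays two-dimensional, quantitatively, at some frequency.

\section{Six random masks separate every plane}

We take the $g_j$'s to be independent standard complex Gaussian vectors, with density $\pi^{-6}e^{-\|g\|^2}$.
A union bound over a single net of planes fails, because a plane that is concentrated on a few coordinates sees only a few random variables.
As in the study of smallest singular values of random matrices~\cite{RV}, we instead sort the planes into classes and compare the size of each class with a small-ball probability.
We will find a precision at which a class has about $2^{4\Phi}$ members, each of which is bad with probability about $2^{-5\Phi}$.

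A bad plane $X$ comes with unit vectors $c_\chi\in\C^2$ for which $P_\chi Xc_\chi$ is small.
Call unit vectors $\{c_\chi\}_{\chi\in\widehat G}$ \textit{balanced} if $\frac1M\sum_\chi c_\chi c_\chi^*=\frac12I$.
The first lemma arranges this by a change of basis.
It is a known normalization, going back to Hersch~\cite{Hersch} and Forster~\cite{Forster}, and we include the short proof.

\begin{lemma}
\label{lem.balance}
If the unit vectors $\{c_\chi\}_{\chi\in\widehat G}$ in $\C^2$ are pairwise linearly independent, then there is an invertible matrix $S$ such that the vectors $Sc_\chi/\|Sc_\chi\|$ are balanced.
\end{lemma}

\begin{proof}
Consider $\Psi(S):=\sum_\chi\log\|Sc_\chi\|$ on matrices of determinant $1$.
By compactness, there is $a>0$ such that every unit vector $v$ satisfies $|v^*c_\chi|\geq a$ for all but at most one $\chi$.
Take $v$ to be a top right singular vector of $S$.
Then $\|Sc_\chi\|\geq\|S\||v^*c_\chi|$ and $\|Sc_\chi\|\geq1/\|S\|$, and so
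$\Psi(S)\geq(M-2)\log\|S\|+(M-1)\log a$.
Thus $\Psi$ attains its minimum at some $S$.
Put $c'_\chi:=Sc_\chi/\|Sc_\chi\|$.
For self-adjoint $A$ of trace zero, differentiating $\Psi(e^{tA}S)$ at $t=0$ gives $\sum_\chi(c'_\chi)^*Ac'_\chi=0$.
Hence $\sum_\chi c'_\chi(c'_\chi)^*$ is a multiple of the identity, and its trace is $M$.
\end{proof}

The next lemma says that balanced vectors impose at least $n/2$ independent conditions on any $n$ coordinates.
It is the source of our small-ball estimate.

\begin{lemma}
\label{lem.minor}
Let $\{c_\chi\}$ be balanced, let $T=\{j_1,\ldots,j_n\}\subseteq G$, and let $X_j\in\C^{1\times2}$ satisfy $\|X_{j_1}\|\geq\cdots\geq\|X_{j_n}\|>0$.
Suppose that rows $Y_j$ and unit vectors $c'_\chi$ satisfy
\begin{equation*}
\|Y_j-X_j\|\leq2B^{-3}\|X_j\|\quad(j\in T),\qquad\|c'_\chi-c_\chi\|\leq2B^{-3}\quad(\chi\in\widehat G).
\end{equation*}
Let $V$ be the $\widehat G\times T$ matrix with entries $\overline{\chi(j)}Y_jc'_\chi$, and put $r:=\lceil n/2\rceil$.
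Then there is a set $\Omega$ of $r$ rows such that the corresponding submatrix $V_\Omega$ satisfies
\begin{equation*}
\det(V_\Omega V_\Omega^*)\geq B^{-r}\prod_{k=1}^r\|X_{j_{2k-1}}\|^2.
\end{equation*}
\end{lemma}

\begin{proof}
Fix $k\leq r$.
Let $W$ have entries $M^{-1/2}\overline{\chi(j)}X_jc_\chi/\|X_j\|$, with $\chi\in\widehat G$ and $j\in\{j_1,\ldots,j_{2k-1}\}$.
By Cauchy--Schwarz and orthogonality of characters,
\begin{equation*}
\|Wv\|^2\leq\frac1M\sum_\chi\Big\|\sum_j\overline{\chi(j)}v_j\frac{X_j}{\|X_j\|}\Big\|^2=\|v\|^2,
\end{equation*}
so every singular value of $W$ is at most $1$.
Since $\{c_\chi\}$ is balanced, each column of $W$ has squared norm $1/2$, and the squared singular values sum to $k-1/2$.
The first $k-1$ of them contribute at most $k-1$, and $k$ of them remain.
Therefore $\sigma_k(W)^2\geq1/(2k)\geq1/(2M)$.

Let $W'$ be obtained from $W$ by replacing $X_jc_\chi$ with $Y_jc'_\chi$.
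Each entry changes by at most $4B^{-3}M^{-1/2}$, and so
\begin{equation*}
\sigma_k(W')\geq\frac1{\sqrt{2M}}-\frac{4\sqrt M}{B^3}\geq\frac1{2\sqrt M}.
\end{equation*}
The first $2k-1$ columns of $V$ form the matrix $\sqrt M\,W'\operatorname{diag}\{\|X_j\|\}$.
Hence $\sigma_k(V)\geq\frac12\|X_{j_{2k-1}}\|$.
Finally, the sum of $\det(V_\Omega V_\Omega^*)$ over all $\Omega$ of size $r$ is the $r$th elementary symmetric function of the eigenvalues of $VV^*$, which is at least $\prod_{k\leq r}\sigma_k(V)^2$.
The sum has at most $M^r$ terms, and $4M\leq B$.
\end{proof}

We also need to choose the precision.
Naming a coordinate costs about $\log M$ bits, and so we want the coordinates that we keep to be, on average, many more than $\log M$ bits above the precision.
Put
\begin{equation*}
h:=125\log_2B,\qquad t_0:=\lceil h^2\rceil.
\end{equation*}
Since $B\geq30$, we have $h\leq21B$, and hence $t_0+1\leq B^4$.

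\begin{lemma}
\label{lem.scale}
Let $\ell_j\in\{0,1,\ldots,\infty\}$ for $j\in G$, with at least one $\ell_j$ equal to $0$.
Define
\begin{equation*}
n(t):=|\{j:\ell_j\leq t\}|,\qquad\Phi(t):=\sum_{j:\,\ell_j\leq t}(t-\ell_j).
\end{equation*}
Then $\Phi(t)\geq h\,n(t)$ for some $t\in\{1,\ldots,t_0\}$.
\end{lemma}

\begin{proof}
We have $\Phi(1)\geq1$ and $\Phi(t+1)=\Phi(t)+n(t)$.
If the claim fails, then $\Phi(t+1)\geq(1+1/h)\Phi(t)$ for $1\leq t\leq t_0$.
This gives $\Phi(t_0+1)\geq2^{t_0/h}\geq B^{125}$, whereas $\Phi(t_0+1)\leq M(t_0+1)\leq B^5$.
\end{proof}

One difficulty remains: listing the vectors $c_\chi$ to the required precision would be too expensive.
We avoid this by using one linear combination of the six masks to compute them.
The five orthogonal combinations then supply the randomness.

\begin{theorem}
\label{thm.separating}
Let $\{g_j\}_{j\in G}$ be independent standard complex Gaussian vectors in $\C^6$.
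With probability at least $1-1/M$, they satisfy $\max_j\|g_j\|\leq B$ and are $\delta$-separating with $\delta:=2^{-t_0}M^{-1/2}$.
\end{theorem}

\begin{proof}
By Markov's inequality, $\max_j\|g_j\|>B$ with probability at most $6M/B^2\leq1/B$.
Recall that the unit sphere of $\mathbb{R}^D$ contains a $\rho$-net of size at most $(3/\rho)^D$ when $\rho\leq1$.
Fix a $B^{-1}$-net $\mathcal N$ of the unit sphere of $\C^6$ and a $B^{-3}$-net $\mathcal C$ of the unit sphere of $\C^2$, with
\begin{equation*}
|\mathcal N|\leq B^{16},\qquad|\mathcal C|+1\leq B^{14}.
\end{equation*}
Suppose that $\max_j\|g_j\|\leq B$ and that the vectors are not $\delta$-separating.
Steps 1--3 extract a discrete witness of this, and Step 4 shows that a witness is unlikely to exist.

\smallskip
\textit{Step 1: Balancing.}
There are an $M\times2$ matrix $X$ with orthonormal columns and unit vectors $c_\chi$ such that $\|P_\chi Xc_\chi\|<\delta$ for all $\chi$.
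The inequalities are strict, so we may perturb the $c_\chi$'s to be pairwise linearly independent.
Take $S$ from Lemma~\ref{lem.balance}, and scale it so that the largest row norm of $XS^{-1}$ is $1$.
Then $\|S^{-1}\|=\|XS^{-1}\|\leq\sqrt M$, and so $\|Sc_\chi\|\geq M^{-1/2}$.
Replace $X$ with $XS^{-1}$ and $c_\chi$ with $Sc_\chi/\|Sc_\chi\|$.
Now $\{c_\chi\}$ is balanced, the rows of $X$ satisfy $\max_j\|X_j\|=1$, and
\begin{equation*}
\|P_\chi Xc_\chi\|\leq2^{-t_0}\qquad\forall\chi\in\widehat G.
\end{equation*}

\smallskip
\textit{Step 2: Rounding.}
Define integers $\ell_j$ by $2^{-\ell_j}\leq\|X_j\|<2^{1-\ell_j}$, with $\ell_j=\infty$ if $X_j=0$.
Take $t$ from Lemma~\ref{lem.scale}, and write
\begin{equation*}
\varepsilon:=2^{-t},\quad T:=\{j:\ell_j\leq t\},\quad n:=|T|\geq1,\quad r:=\lceil n/2\rceil,\quad\Phi:=\Phi(t).
\end{equation*}
By the choice of $t$,
\begin{equation}
\label{eq.phi}
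2^\Phi\geq B^{125n}.
\end{equation}
For $j\in T$, obtain $Y_j$ by rounding the four real coordinates of $X_j$ toward zero to integer multiples of $\varepsilon B^{-3}$.
Then $\|Y_j-X_j\|\leq2\varepsilon B^{-3}\leq2B^{-3}\|X_j\|$.
For $j\notin T$, put $Y_j:=0$.
Every row of $X-Y$ has norm at most $\varepsilon$, so the matrices $Z_\chi:=P_\chi Y$ satisfy
\begin{equation}
\label{eq.Zc}
\|Z_\chi c_\chi\|\leq\varepsilon+MB\varepsilon\leq B^2\varepsilon.
\end{equation}
Given $t$, $T$ and $\{\ell_j\}_{j\in T}$, each real coordinate of $Y_j$ takes one of at most $4B^32^{t-\ell_j}$ values.
Thus there are at most $B^{14n}2^{4\Phi}$ possibilities for $Y$.

\smallskip
\textit{Step 3: Computing $c_\chi$ from one combination of the masks.}
Let $u_\chi$ be a top left singular vector of $Z_\chi$.
For a uniformly random unit vector $\lambda\in\C^6$, the probability that $|\lambda^*u_\chi|^2\leq1/B$ is $1-(1-1/B)^5\leq5/B$.
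Since $5M/B<1$, some unit vector avoids this event for all $\chi$.
The nearest point $\lambda\in\mathcal N$ then satisfies $|\lambda^*u_\chi|\geq B^{-1/2}-B^{-1}\geq B^{-1}$, and so
\begin{equation}
\label{eq.lambda}
\|\lambda^*Z_\chi\|\geq B^{-1}\|Z_\chi\|\qquad\forall\chi\in\widehat G.
\end{equation}
If $\lambda^*Z_\chi=(\alpha,\beta)\neq0$, let $b_\chi$ be the normalization of $(\beta,-\alpha)^\top$, and otherwise let $b_\chi:=(1,0)^\top$.
In both cases $\lambda^*Z_\chi b_\chi=0$.
Write $c_\chi=\mu b_\chi+\nu b_\chi^\perp$, where $b_\chi^\perp$ is a unit vector orthogonal to $b_\chi$.
Multiplying $c_\chi$ by a phase preserves both balance and \eqref{eq.Zc}, so we may assume $\mu\geq0$.
Then $\|c_\chi-b_\chi\|\leq2|\nu|$.
Since $|\lambda^*Z_\chi c_\chi|=|\nu|\|\lambda^*Z_\chi\|$, the bounds \eqref{eq.Zc} and \eqref{eq.lambda} give $|\nu|\|Z_\chi\|\leq B^3\varepsilon$.

If $|\nu|\leq B^{-3}$, put $c'_\chi:=b_\chi$, so that $\|Z_\chi c'_\chi\|\leq B^2\varepsilon+2B^3\varepsilon$.
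If $|\nu|>B^{-3}$, then $\|Z_\chi\|\leq B^6\varepsilon$, and we let $c'_\chi$ be a point of $\mathcal C$ nearest to $c_\chi$.
In either case, $\|c'_\chi-c_\chi\|\leq2B^{-3}$ and
\begin{equation}
\label{eq.small}
c'_\chi\in\mathcal C\cup\{b_\chi\},\qquad\|P_\chi Yc'_\chi\|\leq B^6\varepsilon.
\end{equation}
Now apply Lemma~\ref{lem.minor}.
The numbers $t-\ell_{j_1},\ldots,t-\ell_{j_n}$ are nonnegative and nonincreasing, so those with odd index sum to at least $\Phi/2$.
We obtain $\Omega\subseteq\widehat G$ of size $r$ such that
\begin{equation}
\label{eq.det}
\det(V_\Omega V_\Omega^*)\geq B^{-r}2^{\Phi}\varepsilon^{2r}.
\end{equation}

\smallskip
\textit{Step 4: The union bound.}
Fix $t$, $T$ and $\{\ell_j\}_{j\in T}$ satisfying \eqref{eq.phi}, and fix $Y$, $\lambda$ and $\Omega$.
For each $\chi\in\Omega$, also fix a label, which either names a point of $\mathcal C$ as $c'_\chi$ or declares that $c'_\chi=b_\chi$.
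We bound the probability that \eqref{eq.det} holds and that \eqref{eq.small} holds for all $\chi\in\Omega$.

Condition on $\{\lambda^*g_j\}_{j\in G}$.
Since $\lambda^*P_\chi Y=\sum_j\overline{\chi(j)}(\lambda^*g_j)Y_j$, this determines every $b_\chi$, and hence $V_\Omega$.
We may assume that \eqref{eq.det} holds, as otherwise the conditional probability is zero.
Extend $\lambda$ to an orthonormal basis by $w_1,\ldots,w_5$.
The vectors $\xi_a:=\{w_a^*g_j\}_{j\in T}$ are standard complex Gaussian, and they are independent of each other and of the conditioning.
Moreover,
\begin{equation*}
\{w_a^*P_\chi Yc'_\chi\}_{\chi\in\Omega}=V_\Omega\xi_a,
\end{equation*}
and the density of this vector is at most $\pi^{-r}/\det(V_\Omega V_\Omega^*)$.
By \eqref{eq.det}, the probability that all of its entries have modulus at most $B^6\varepsilon$ is at most $B^{13r}2^{-\Phi}$.
For \eqref{eq.small} to hold, this must happen for all five values of $a$, which has probability at most $B^{65r}2^{-5\Phi}$.

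Summing over $Y$, $\lambda$, $\Omega$ and the labels, and using $r\leq n$ and \eqref{eq.phi}, we get at most
\begin{equation*}
B^{14n}2^{4\Phi}\cdot B^{16}\cdot B^r\cdot B^{14r}\cdot B^{65r}2^{-5\Phi}\leq B^{110n}2^{-\Phi}\leq B^{-15n}.
\end{equation*}
For each $n$, there are at most $t_0(M(t_0+1))^n\leq B^{9n}$ choices of $t$, $T$ and $\{\ell_j\}_{j\in T}$.
A witness therefore exists with probability at most $\sum_{n\geq1}B^{-6n}\leq1/B$.
The total failure probability is at most $2/B\leq1/M$.
\end{proof}

The main result follows.

\begin{theorem}
\label{thm.main}
There is an absolute constant $C$ with the following property.
Let $G$ be any finite abelian group of order $M\geq3$, and form the $36$ masks of Definition~\ref{def.masks} from independent standard complex Gaussian vectors.
Then with probability at least $1-1/M$, simultaneously for every $x\in\C^G$, every $\eta\geq0$ and every perturbation of the intensities by at most $\eta$ each, the output of Algorithm~\ref{alg} satisfies
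\begin{equation*}
\|\hat x\hat x^*-xx^*\|\leq e^{C\log^2M}\,\eta.
\end{equation*}
In particular, the algorithm recovers every signal, up to a global phase, from exact intensities.
\end{theorem}

\begin{proof}
Theorem~\ref{thm.separating} and Lemma~\ref{lem.reduction} give noise amplification $120B^4M^52^{6t_0}$, and $t_0=\mathcal{O}(\log^2M)$.
\end{proof}

Dividing the masks by $2B$ makes all of their entries at most $1$ in modulus.
This multiplies the noise amplification by $4B^2$, and so it affects only the value of $C$.

The number of masks can be lowered to $20$ if one solves a nonlinear problem of fixed size at each frequency.
By~\cite{CEHV}, the intensity measurements of $4D-4$ generic vectors in $\C^D$ are injective modulo phase.
Fix such vectors $v_1,\ldots,v_{20}\in\C^6$ and use the masks $j\mapsto v_k^*g_j$.
The matrices $zz^*-z'z'^*$ form a closed cone, namely the self-adjoint matrices with at most one eigenvalue of each sign.
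Compactness therefore gives $\|zz^*-z'z'^*\|\leq C'\max_k\big||v_k^*z|^2-|v_k^*z'|^2\big|$.
If $\tilde z$ best fits the data at $\chi$ in the maximum norm, then $\tilde H_\chi:=\tilde z\tilde z^*$ satisfies \eqref{eq.gram} with different absolute constants, and the rest of the argument is unchanged.

It is natural to ask how much the bound $e^{C\log^2M}$ could be improved.
The first part of the next theorem shows that a power of $M$ is necessary.
The second part shows that the earlier designs are far less stable than ours.

\begin{theorem}
\label{thm.lower}
Suppose $K$ masks admit a reconstruction procedure with noise amplification $\kappa$.
\begin{itemize}
\item[(i)] If all mask entries have modulus at most $1$, then $\kappa\geq M^{1/K}-1$.
\item[(ii)] Let $G=\Z_M=\{0,\ldots,M-1\}$. Suppose each mask has the form $ae^{i\varphi j}+be^{i\psi j}$ with $|a|,|b|\leq1$, or the form $(j/M)e^{i\varphi j}$, where $\varphi$ and $\psi$ are real. Then
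\begin{equation*}
\kappa\geq\frac1{8M}\exp\Big(\frac{M-2}{32K^2}\Big).
\end{equation*}
\end{itemize}
\end{theorem}

\begin{proof}
If the intensities of $x$ and $y$ differ by at most $\rho$, then applying the procedure to their average shows that
\begin{equation}
\label{eq.two}
\|xx^*-yy^*\|\leq\kappa\rho.
\end{equation}
For (i), the $j$th standard basis vector has intensity $|d(j)|^2$ at every frequency of the mask $d$.
Put $q:=\lceil M^{1/K}\rceil-1$ and divide $[0,1]^K$ into $q^K<M$ cubes of side $1/q$.
Two basis vectors have their intensities in the same cube, and \eqref{eq.two} gives $\kappa\geq q$.

For (ii), the angle $0$ and the angles $\pm(\varphi-\psi)$ of the masks give at most $2K+1$ points of $\mathbb{R}/2\pi\Z$.
Choose $\theta$ at distance at least $\pi/(2K+1)\geq1/K$ from all of them.
Let $p(z):=((1+z)/2)^{M-1}$, and let $u$ and $v$ be the coefficient vectors of $p(z)$ and $p(e^{-i\theta}z)$.
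Multiply $v$ by a phase so that $\langle u,v\rangle$ is real.
Both vectors have $\ell_1$ norm $1$, so $x:=u+v$ and $y:=u-v$ satisfy
\begin{equation*}
\|xx^*-yy^*\|=2\|uv^*+vu^*\|\geq2\|u\|\|v\|\geq2/M.
\end{equation*}
Corresponding intensities of $x$ and $y$ differ by at most four times the product of the moduli of the masked Fourier coefficients of $u$ and $v$.
Both $|p(e^{is})|$ and $|p'(e^{is})|/M$ are at most $|\cos(s/2)|^{M-2}$.
The product is therefore bounded by a sum of at most four terms $|\cos(s/2)\cos(s'/2)|^{M-2}$, each with $s-s'\in\{\theta,\theta\pm(\varphi-\psi)\}$.
In each term, $s$ or $s'$ is at distance at least $1/(2K)$ from $2\pi\Z$.
Hence \eqref{eq.two} holds with
$\rho=16\cos(1/(4K))^{M-2}\leq16\exp(-(M-2)/(32K^2))$.
\end{proof}

Part (ii) gives $\kappa\geq e^{\Omega(M)}$ for the four masks derived from~\cite{JR,Philipp}, which are $1$ and $j/M$ together with their products with $e^{\pi ij/M}$.
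It gives the same for the six masks derived from~\cite{BH}, which are $1$, $1-e^{2\pi ij/M}$ and $1-ie^{2\pi ij/M}$ together with their products with $e^{\pi ij/M}$.
It also applies to the masks of~\cite{BCM} when their parameters $\alpha_k$ lie on the unit circle, as in both choices suggested there, and it then gives $\kappa\geq e^{\Omega(M/\log^2M)}$.

\section{Four generic masks for images}

We now set noise aside and determine the least number of masks for injectivity when $G=\Z_{m_1}\times\Z_{m_2}$ and $M=m_1m_2$.
We allow $m_2=1$.
Following the strategy that Conca, Edidin, Hering and Vinzant~\cite{CEHV} used for unstructured frames, we treat a mask $d$ and its conjugate as independent vectors $d,e\in\C^G$.
The pair $(d,e)$ imposes the following equations on a matrix $Q\in\C^{G\times G}$:
\begin{equation}
\label{eq.complex}
\sum_{j,k\in G}Q_{jk}\,d(j)e(k)\overline{\chi(j)}\chi(k)=0\qquad\forall\chi\in\widehat G.
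\end{equation}
We need one example of four pairs that exclude all matrices of rank $1$ or $2$.
In one dimension, the frequencies form a subgroup of the circle, and polynomials are the natural tool.
In two dimensions, we place the frequencies on an elliptic curve.

Let $\Lambda:=m_1\Z+im_2\Z$ and $\Gamma:=\Z[i]/\Lambda$.
Identify $\lambda=\lambda_1+i\lambda_2\in\Gamma$ with the character $\chi_\lambda(j):=e^{2\pi i(\lambda_1j_1/m_1+\lambda_2j_2/m_2)}$.
We use two classical facts about elliptic functions, that is, $\Lambda$-periodic meromorphic functions (see~\cite[Chapter~7]{Ahlfors}).
First, one may prescribe finitely many simple poles modulo $\Lambda$, and their residues, provided the residues sum to zero; a linear combination of translates of the Weierstrass zeta function does this.
Second, a nonzero elliptic function has equally many zeros and poles modulo $\Lambda$, counted with multiplicity, and the sum of the zeros is congruent to the sum of the poles modulo $\Lambda$.

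\begin{lemma}
\label{lem.elliptic}
There are linearly independent elliptic functions $\{f_j\}_{j\in G}$, whose poles are simple and lie in $\Z[i]$, such that $f_j(z+\lambda)=\overline{\chi_\lambda(j)}f_j(z)$ for all $\lambda\in\Gamma$.
\end{lemma}

\begin{proof}
Take $f_0:=1$.
For $j\neq0$, we have $\sum_\lambda\overline{\chi_\lambda(j)}=0$.
Thus there is an elliptic function $\phi_j$ with a simple pole of residue $\overline{\chi_\lambda(j)}$ at each $\lambda\in\Gamma$ and no other poles.
The function
\begin{equation*}
f_j(z):=\frac1M\sum_{\mu\in\Gamma}\chi_\mu(j)\phi_j(z+\mu)
\end{equation*}
satisfies the required identity, and it is nonzero because its residue at $0$ is $1$.
The $f_j$'s are independent because they transform by distinct characters of $\Gamma$.
\end{proof}

The next proof ends with an argument about incommensurable periods, which is used on the real line in~\cite[Proposition~2.10]{JR}.

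\begin{lemma}
\label{lem.example}
Choose real numbers $z_1,z_2,\tau_1,\tau_2$ which, together with $1$, are linearly independent over $\mathbb{Q}$.
For $a,b\in\{1,2\}$, define
\begin{equation*}
d_{ab}(j):=f_j(z_a),\qquad e_{ab}(k):=f_{-k}(z_a+\tau_b).
\end{equation*}
Then no matrix of rank $1$ or $2$ satisfies \eqref{eq.complex} for all four pairs $(d_{ab},e_{ab})$.
\end{lemma}

\begin{proof}
Suppose $Q$ satisfies the equations, and define
\begin{equation*}
R(z,w):=\sum_{j,k\in G}Q_{jk}f_j(z)f_{-k}(w),\qquad R_b(z):=R(z,z+\tau_b).
\end{equation*}
By Lemma~\ref{lem.elliptic}, the equations say that $R_b$ vanishes at the $2M$ distinct points $z_a+\lambda$, where $a\in\{1,2\}$ and $\lambda\in\Gamma$.
The poles of $R_b$ are simple and lie among the $2M$ distinct points $\lambda$ and $\lambda-\tau_b$.
If $R_b$ were nonzero, these lists would be exactly its zeros and its poles.
Comparing their sums would give $M(z_1+z_2+\tau_b)\in\Lambda$, which is false.
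Hence $R_1$ and $R_2$ vanish identically.

If $Q$ has rank $1$, then $R(z,w)=p(z)q(w)$ with $p$ and $q$ nonzero and meromorphic, which contradicts $R_1=0$.
If $Q$ has rank $2$, then $R(z,w)=p_1(z)q_1(w)-p_2(z)q_2(w)$, where $\{p_1,p_2\}$ and $\{q_1,q_2\}$ are linearly independent pairs of elliptic functions.
In this case,
\begin{equation*}
\frac{q_2}{q_1}(z+\tau_1)=\frac{p_1}{p_2}(z)=\frac{q_2}{q_1}(z+\tau_2).
\end{equation*}
Thus $q_2/q_1$ has the periods $m_1$ and $\tau_1-\tau_2$, which generate a dense subgroup of $\mathbb{R}$.
It is therefore constant, contradicting the independence of $q_1$ and $q_2$.
\end{proof}

\begin{theorem}
\label{thm.four}
Let $G=\Z_{m_1}\times\Z_{m_2}$.
Every quadruple of masks outside a proper real algebraic subset of $(\C^G)^4$ determines every signal in $\C^G$ up to a global phase.
In particular, four independent complex Gaussian masks do so with probability $1$.
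If $M\geq9$, no three masks do so.
\end{theorem}

\begin{proof}
The nonzero matrices of rank at most $2$ form a projective variety, and projection along a projective variety takes algebraic sets to algebraic sets~\cite[Chapter~1, \S5]{Shafarevich}.
Hence the quadruples of pairs $(d,e)$ for which \eqref{eq.complex} has a common solution of rank $1$ or $2$ form an algebraic subset of $\C^{8M}$.
By Lemma~\ref{lem.example}, this subset is proper, and so a nonzero polynomial $\Pi(\mathbf d,\mathbf e)$ vanishes on it.
Then $\Pi(\mathbf d,\overline{\mathbf d})$ is a nonzero polynomial in the real and imaginary parts of $\mathbf d\in(\C^G)^4$, since it is obtained from $\Pi$ by an invertible linear substitution.
Suppose $\Pi(\mathbf d,\overline{\mathbf d})\neq0$, and let $x$ and $y$ have the same intensities under the masks $\mathbf d$.
Then $Q=xx^*-yy^*$ has rank at most $2$ and satisfies \eqref{eq.complex} for the four pairs $(d,\overline d)$.
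Therefore $Q=0$.

For the last claim, Heinosaari, Mazzarella and Wolf~\cite{HMW} (see also~\cite{BCMN}) proved that injectivity on $\C^M$ modulo phase requires at least $4M-2\alpha-3$ intensities, where $\alpha$ is the number of ones in the binary expansion of $M-1$.
This exceeds $3M$ when $M=9$, where $\alpha=1$, and when $M\geq10$, because $\alpha\leq\log_2M$.
\end{proof}

\section{Discussion}

We have shown that the logarithmic number of masks in~\cite{BCM} can be replaced by a constant without exponential sensitivity to noise.
The results support two conclusions:
\begin{itemize}
\item[(i)] Relative phases between a few masks at a common frequency suffice to recover every signal by linear algebra, in any number of dimensions.
\item[(ii)] For injectivity, images need no more masks than one-dimensional signals, and almost any four masks will do.
\end{itemize}
We have not determined the optimal noise amplification for a constant number of masks.
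It lies between $M^{\Omega(1)}$ and $M^{\mathcal{O}(\log M)}$, and the extra logarithm in our proof comes from the cost of naming the set $T$.
Our constant $C$ is very large, so Theorem~\ref{thm.main} is an asymptotic statement, and we have not tested Algorithm~\ref{alg} numerically.
Theorem~\ref{thm.four} comes with no efficient algorithm, and we do not know whether it extends to products of three or more cyclic groups.

\end{document}
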